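# POSTERIOR LIMITS OF SPECIES SAMPLING PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the posterior of a species sampling prior is inconsistent, what can it converge to? We first consider true distributions with finitely many atoms and a nonzero continuous part, and almost sure limits that leave positive mass on each atom. Up to a Lebesgue null set of true masses, we characterize all maps from the true distribution to the limit that a species sampling prior can produce. In the same setting, we give a necessary and sufficient condition on the partition probabilities for the predictive limits to exist almost everywhere, and a formula for them. We then allow countably many atoms. Suppose that, at every non-discrete true distribution, the predictive distribution recovers the discrete part in total variation and the probability of a new species converges, both almost surely. We show that the predictive limit must then have the Pitman-Yor form, with a discount in $[0,1]$ that depends on the true distribution only through its number of atoms.

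*Key words and phrases:* Asymptotic bias, cyclic monotonicity, exchangeable partition probability function, Pitman-Yor process, posterior inconsistency, species sampling prior.

## 1. Introduction

A species sampling prior is the law of a random probability measure whose atoms are located by independent draws from a diffuse probability measure $\nu$, independently of their masses (Pitman (1996)). Its posterior need not be consistent. Write the true distribution as

$$P_0=\sum_j q_j\delta_{z_j}+\lambda\mu,\qquad \lambda=1-\sum_j q_j, \tag{1.1}$$

where the $z_j$ are distinct and $\mu$ is a diffuse probability measure. Jang, Lee and Lee (2010) showed that the posterior of the Pitman-Yor process with discount $a\ge0$ concentrates at

$$P_0-a\lambda(\mu-\nu); \tag{1.2}$$

see also James (2008). For general priors that estimate the atoms correctly, they found the predictive limit to be $P_0-\phi(\mu-\nu)$, where $\phi$ is the limiting probability of a new species, if it exists. How $\phi$ may depend on $P_0$ was not studied.

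Later work has extended these results in several ways. De Blasi, Lijoi and Prünster (2013) treated Gibbs-type priors at discrete and at diffuse $P_0$, assuming that the probability of a new species converges. Ghosal and van der Vaart (2017, Chap. 14) give a general theorem under assumptions on the asymptotic form of the prediction rule. Franssen and van der Vaart (2022) refined (1.2) to a Bernstein-von Mises theorem, Zhang and Hu (2022) studied normalized random measures, and Linero (2026) studied Dirichlet processes with a random concentration parameter. These results start from a prior, or from its prediction rule at one $P_0$, and find the limit. We ask the inverse question, which does not seem to have been considered: which maps from $P_0$ to the limit are possible at all?

We first answer it when $P_0$ has finitely many atoms, $\lambda>0$, and the limit keeps positive mass on each atom. For a given number of atoms, the limits are determined by one convex function and one constant, which can be read from the partition probabilities. Two inequalities describe, up to null sets, exactly which maps occur. For instance, as the proportion $\lambda$ of continuous data varies, the mass wrongly given to $\nu$ either vanishes identically or is nondecreasing with an integrable logarithm.

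We then show that (1.2) is not special to the Pitman-Yor process. For any prior whose predictive distributions always converge and always recover the discrete part, the limit is (1.2), with a discount that depends only on the number of atoms. Here infinitely many atoms are allowed. We need neither the smoothness condition nor the separability condition of Jang, Lee and Lee (2010).

The main new tool is an inequality, valid for every species sampling prior, that compares the probability of one new species with that of a long run of them. The other ideas are classical. They are concentration at the derivative of a limiting log-moment function (Ellis (1984)), the link between convex functions and proper scoring rules (Gneiting and Raftery (2007)), and the use of Baire category in posterior asymptotics (Freedman (1965)).

Section 2 sets up the notation. Section 3 computes and classifies the limits, and Section 4 proves the universality of (1.2). The Appendix contains the proofs of three lemmas and the construction of a prior with prescribed limits.

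## 2. Species Sampling Prior

### 2.1. Partition probabilities and the posterior

Let $\nu$ be a diffuse probability measure on a complete separable metric space. The model is that $X_1,X_2,\ldots$ are i.i.d. from $P$ given $P$, where

$$P=\sum_iP_i\delta_{Z_i}+\Big(1-\sum_iP_i\Big)\nu.$$

The $Z_i$ are i.i.d. from $\nu$, independent of the random masses $P_i\ge0$, and $\sum_i P_i\le1$. Let $p$ be the exchangeable partition probability function (EPPF). We assume throughout that $p>0$, so that the posterior is defined for every sample. We use its standard version: the masses depend on the data only through the partition, and the unobserved atoms have i.i.d. locations from $\nu$.

For $m\ge0$, $\mathbf n\in\mathbb N^m$ and $k\ge1$, put

$$p(\mathbf n;k)=p(n_1,\ldots,n_m,\underbrace{1,\ldots,1}_{k}).$$

We write $\mathbb E(\,\cdot\mid\mathbf n;k)$ for expectation given a partition of this shape. Let $W_1,\ldots,W_m$ be the masses that $P$ gives to the first $m$ species, and $V_1,\ldots,V_k$ those of the $k$ singletons. Let $R=1-\sum W_j-\sum V_i$ be the unobserved mass. The $V_i$ are exchangeable, so $\mathbb E(V_i\mid\mathbf n;k)\le1/k$.

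Reordering the sample so that one member of each species comes first gives

$$p(\mathbf n;k)=\mathbb E\Big[I(X_1,\ldots,X_{m+k}\text{ are distinct})\prod_{j=1}^mP\{X_j\}^{n_j-1}\Big]. \tag{2.1}$$

The posterior law of the masses is obtained by weighting with the integrand. Hence, if $\mathbf n'\in\mathbb N^m$ and $n_j\ge2$ for all $j$ in $J=\{j:n_j'\ne n_j\}$, then

$$\frac{p(\mathbf n';k)}{p(\mathbf n;k)}\ge\mathbb E\Big(\prod_{j\in J}W_j^{\,n_j'-n_j}\Bigm|\mathbf n;k\Big), \tag{2.2}$$

with equality if also $n_j'\ge2$ for $j\in J$.

### 2.2. The form of the limit

For a nonnegative vector $x$, let $|x|$ be the sum of its coordinates. Logarithms of vectors are taken coordinatewise. Let

$$\Delta_m=\{q\in(0,1)^m:|q|<1\},\qquad \lambda=1-|q|,\qquad x=q/\lambda.$$

The map $q\mapsto x$ identifies $\Delta_m$ with $(0,\infty)^m$, and we use the two coordinates interchangeably. The set $\Delta_0$ is a single point, which represents the diffuse distributions.

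Suppose the data are i.i.d. from (1.1) with $q\in\Delta_m$. Let $n_j$ count the observations equal to $z_j$, and let $k$ count the others. Almost surely, the partition eventually has shape $(\mathbf n;k)$, with $k\to\infty$ and $\mathbf n/k\to x$. The predictive distribution is then

$$\sum_{j=1}^m\mathbb E(W_j\mid\mathbf n;k)\,\delta_{z_j}+k\,\mathbb E(V_1\mid\mathbf n;k)\,\mu_k+\mathbb E(R\mid\mathbf n;k)\,\nu,$$

where $\mu_k\to\mu$ is the empirical distribution of the $k$ singletons.

We say that the prior *has the limit* $(w,\phi)$ *at* $q$ if, $P_0^\infty$-a.s.,

$$\mathbb E(W_j\mid\mathbf n;k)\to w_j\quad(j\le m),\qquad \mathbb E(R\mid\mathbf n;k)\to\phi.$$

This property depends on $P_0$ only through $q$. It implies that the predictive distribution converges weakly to

$$\sum_{j=1}^mw_j\delta_{z_j}+(1-|w|-\phi)\mu+\phi\,\nu. \tag{2.3}$$

Conversely, when $\mu\ne\nu$, every almost sure weak limit arises in this way. Indeed, $\delta_{z_1},\ldots,\delta_{z_m},\mu,\nu$ are linearly independent, and the limiting coefficients are nonrandom by the Hewitt-Savage law.

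We call $\phi$ the *bias*. We say that *the posterior concentrates at* (2.3) if it converges weakly, $P_0^\infty$-a.s., to the point mass at that measure.

## 3. Posterior Limits of Species Sampling Priors

The first theorem says when the limits exist and how to compute them.

**Theorem 1.** *Fix $m\ge0$. The following are equivalent.*

(a) *For every $q$ in a dense subset of $\Delta_m$, the predictive probabilities of the $m$ atoms converge a.s. to positive limits, and for at least one of these $q$ the probability of a new species converges a.s.*

(b) *There are a function $G:(0,\infty)^m\to\mathbb R$ and numbers $\gamma_k>0$, with $\gamma_{k+1}/\gamma_k\to c\in[0,\infty)$, such that*

$$p(\mathbf n;k)=\gamma_k\exp\{kG(x)+o(k)\}\quad\text{whenever }k\to\infty,\ \mathbf n/k\to x\in(0,\infty)^m. \tag{3.1}$$

*In this case $G$ is convex. At every $x$ where $G$ is differentiable, and so for almost every $q\in\Delta_m$, the prior has the limit*

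$$w_j=\exp\{\partial_jG(x)\},\qquad \phi=c\,\exp\{G(x)-x\cdot\nabla G(x)\}. \tag{3.2}$$

*If also*

$$k\,\mathbb E(V_1^2\mid\mathbf n;k)\to0\quad\text{as }k\to\infty,\ \mathbf n/k\to x, \tag{3.3}$$

*then the posterior concentrates at* (2.3).

**Remark 1.** Condition (3.3) holds for every Gibbs-type prior. If its type is $a<1$, a block of size $s$ has predictive probability at most $(s-a)/\{(1-a)k\}$, so $\mathbb E(V_1^2\mid\mathbf n;k)=O(k^{-2})$. In general (3.3) cannot be dropped. For the fixed masses $P_i=2^{-i}$ and diffuse $P_0$, the probability of a new species is $(k+1)/(2^{k+1}-1)$. The predictive distribution is therefore consistent, although every $P$ has an atom of mass $1/2$.

We turn to the inverse problem. For each $m\ge0$, let $D_m\subset\Delta_m$ be invariant under permutations of the coordinates, and let $D=\bigcup_mD_m$. Call a map $q\mapsto(w(q),\phi(q))$ on $D$ *admissible* if

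- $w(q)\in(0,1]^m$, $\phi(q)\ge0$ and $|w(q)|+\phi(q)\le1$ for $q\in D_m$;
- permuting the coordinates of $q$ permutes those of $w(q)$ in the same way and leaves $\phi(q)$ unchanged.

Apart from the positivity of $w$, the limits of any prior have these properties automatically.

Two further conditions will be needed. The *likelihood inequality* is that, for $q\in D_m$ and $q'\in D_{m'}$ with $m\le m'$,

$$\sum_{j=1}^mq_j\log w_j(q')+\lambda\log\phi(q')\ \le\ \sum_{j=1}^mq_j\log w_j(q)+\lambda\log\phi(q), \tag{3.4}$$

where $\lambda=1-|q|$ and $\log0=-\infty$. *Cyclic monotonicity* is that, for every $m$ and every cycle $x^1,\ldots,x^s,x^{s+1}=x^1$ in $D_m$,

$$\sum_{i=1}^s(x^{i+1}-x^i)\cdot\log w(x^i)\le0. \tag{3.5}$$

**Theorem 2.** *Let $(w,\phi)$ be an admissible map on $D$.*

(i) *If some species sampling prior has the limit $(w(q),\phi(q))$ at every $q\in D$, then* (3.4) *and* (3.5) *hold.*

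(ii) *Conversely, suppose* (3.4) *and* (3.5) *hold and each $D_m$ is dense in $\Delta_m$. Then there is a single species sampling prior whose posterior concentrates at* (2.3) *for every $m$ and every $q\in D_m$ at which $w|_{D_m}$ is continuous. The remaining points of $D_m$ form a Lebesgue null set.*

**Remark 2.** Inequality (3.4) says that the limit at $q$ maximizes a multinomial log-likelihood among all the limits of the prior. This resembles Berk's (1966) theorem for misspecified dominated models, with one important difference. The continuous observations are scored by the mass on $\nu$, while the mass on the true component $\mu$ does not enter at all.

**Remark 3.** By (3.4), if the bias vanishes at one point of $D_m$, it vanishes on $D_{m'}$ for all $m'\ge m$. Where the bias is positive, (3.5) follows by dividing (3.4) by $\lambda$ and summing around the cycle. So (3.5) is an additional condition only where the bias vanishes.

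The proofs use three lemmas, which are proved in the Appendix. By (2.1), $p(\mathbf n;k)$ is log-convex in $\mathbf n$. It need not be log-convex in $k$, and the first lemma is a substitute for that property.

**Lemma 1.** *For any $\mathbf n$ and $k,l\ge1$, let $\rho=\rho(\mathbf n;k,l)=\{p(\mathbf n;k+l)/p(\mathbf n;k)\}^{1/l}$. Then*

$$\mathbb E\{(R-\rho)_+\mid\mathbf n;k\}\le2\sqrt{l/k}+1/l,\qquad \rho\le\mathbb E(R\mid\mathbf n;k+l)+l/k.$$

**Lemma 2.** *Let $z$ be an atom of an arbitrary $P_0$. If the predictive probability of $z$ converges a.s., then the posterior variance of $P\{z\}$ tends to zero a.s.*

**Lemma 3.** *Let $q\in\Delta_m$, and suppose the predictive probabilities of the atoms converge a.s. to $w\in(0,1]^m$. There are nonrandom $\mathbf n^x(k)\in\mathbb N^m$ and $\gamma^x_k>0$, with $\mathbf n^x(k)/k\to x$, such that:*

(i) $\log p(\mathbf n^x(k);k)=\log\gamma_k^x+k\,x\cdot\log w+o(k)$;

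(ii) *if $\mathbf n(k)\in\mathbb N^m$ and $\mathbf n(k)/k\to y\in[0,\infty)^m$, then*

$$\liminf_{k\to\infty}\frac1k\log\frac{p(\mathbf n(k);k)}{p(\mathbf n^x(k);k)}\ge(y-x)\cdot\log w;$$

(iii) *if the probability of a new species converges a.s. to $\phi$, then $\gamma^x_{k+1}/\gamma^x_k\to\phi$.*

We also use three facts about finite convex functions on open convex sets (Rockafellar (1970, Secs. 10, 24 and 25)). A pointwise bounded sequence of them has a locally uniformly convergent subsequence. Each of them is locally Lipschitz and differentiable almost everywhere. Subgradients at points tending to a point of differentiability converge to the gradient there.

**Proof of Theorem 1.** Use (2.1) to define $p(\mathbf n;k)$ for real $n_j>1$. Given a sequence $\gamma_k$, put

$$G_k(y)=k^{-1}\log\{p(ky;k)/\gamma_k\}.$$

This function is convex by Hölder's inequality, and nonincreasing in each coordinate.

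Assume (a). Let $E$ be the dense set, and let $x^0\in E$ be a point at which the probability of a new species converges. Take $\gamma_k=\gamma_k^{x^0}$. By Lemma 3 at $x^0$, the ratio $\gamma_{k+1}/\gamma_k$ converges and $\liminf G_k(y)\ge y\cdot\log w(x^0)$ for all $y$.

Lemma 3(ii) at $x\in E$, with $\mathbf n(k)=\mathbf n^{x^0}(k)$, shows that $G_k(\mathbf n^x(k)/k)$ is bounded above. Choosing $x<y$ coordinatewise gives $\limsup G_k(y)<\infty$. Thus every subsequence of $G_k$ has a further subsequence that converges locally uniformly to a convex function $G$.

By Lemma 3, $G(x^0)=x^0\cdot\log w(x^0)$, and $\log w(x)$ is a subgradient of $G$ at each $x\in E$. At a point $y$ of differentiability, $\nabla G(y)$ is therefore the limit of $\log w(x)$ as $x\to y$ in $E$. Any two subsequential limits have the same gradient almost everywhere and agree at $x^0$, so they coincide. This proves (b).

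Now assume (b). By monotonicity $G_k\to G$, so $G$ is convex. Let $G$ be differentiable at $x$, define $(w,\phi)$ by (3.2), and let $\mathbf n/k\to x$. Take $l=\lfloor\epsilon k\rfloor$ with $\epsilon>0$ small. By the equality case of (2.2),

$$k^{-1}\log\mathbb E(W_j^{\pm l}\mid\mathbf n;k)\to G(x\pm\epsilon e_j)-G(x),$$

where $e_j$ is the $j$th unit vector. Markov's inequality, followed by $\epsilon\downarrow0$, shows that $W_j\to w_j$ in posterior probability.

Next, (3.1) gives

$$\begin{aligned}
\rho(\mathbf n;k,l)&\to c\exp\Big[\frac{(1+\epsilon)G(x/(1+\epsilon))-G(x)}{\epsilon}\Big],\\
\rho(\mathbf n;k-l,l)&\to c\exp\Big[\frac{G(x)-(1-\epsilon)G(x/(1-\epsilon))}{\epsilon}\Big].
\end{aligned}$$

Both right-hand sides tend to $\phi$ as $\epsilon\downarrow0$. The first inequality of Lemma 1 yields $\mathbb E\{(R-\phi)_+\mid\mathbf n;k\}\to0$. The second, with $k-l$ in place of $k$, yields $\liminf\mathbb E(R\mid\mathbf n;k)\ge\phi$. Hence $\mathbb E(|R-\phi|\mid\mathbf n;k)\to0$. This proves (3.2), and with it (a).

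Finally, assume (3.3). Let $\psi$ be continuous with $|\psi|\le1$, and write $P\psi=\int\psi\,dP$. Let $Y_i$ be the observed singletons, and let $U_i,Z_i'$ be the masses and locations of the unobserved atoms. Then

$$P\psi=\sum_jW_j\psi(z_j)+(1-|W|-R)\mu_k\psi+R\,\nu\psi+S_1+S_2,$$

where $S_1=\sum_iV_i\{\psi(Y_i)-\mu_k\psi\}$ and $S_2=\sum_iU_i\{\psi(Z_i')-\nu\psi\}$. Under the posterior, exchangeability gives

$$\mathbb ES_1^2=(\mathbb EV_1^2-\mathbb EV_1V_2)\sum_i\{\psi(Y_i)-\mu_k\psi\}^2\le k\,\mathbb EV_1^2\to0.$$

Also $\mathbb ES_2^2\le\mathbb E\sum U_i^2$. This is the probability that the next two observations are the same new species, so it is at most $\mathbb E(V_{k+1}\mid\mathbf n;k+1)\le1/(k+1)$. Letting $\psi$ range over a countable convergence-determining class completes the proof.

**Proof of Theorem 2.** We prove (i) here and (ii) in the Appendix. By Lemma 3(i) and (iii), for $q\in D$,

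$$k^{-1}\log p(\mathbf n^x(k);k)\to x\cdot\log w(q)+\log\phi(q)\in[-\infty,0]. \tag{3.6}$$

Let $q\in D_m$, $q'\in D_{m'}$ and $d=m'-m\ge0$. We may assume $\phi(q')>0$. Append $d$ ones to $\mathbf n^x(k+d)$ to obtain $\mathbf n(k)\in\mathbb N^{m'}$. Then

$$p(\mathbf n(k);k)=p(\mathbf n^x(k+d);k+d),\qquad \mathbf n(k)/k\to(x,0,\ldots,0).$$

Lemma 3(ii) at $q'$, together with (3.6) at both points, gives

$$x\cdot\log w(q)+\log\phi(q)\ge\sum_{j\le m}x_j\log w_j(q')+\log\phi(q').$$

Multiplying by $\lambda$ gives (3.4). For (3.5), apply Lemma 3(ii) to each ratio $p(\mathbf n^{x^{i+1}}(k);k)/p(\mathbf n^{x^i}(k);k)$, and note that these ratios have product one.

Theorem 2 determines how the bias can depend on the proportion of continuous data.

**Corollary 3.** *Let $Q$ have finite support. Suppose a prior has a limit $(w(\lambda),\phi(\lambda))$, with all $w_j(\lambda)>0$, at $(1-\lambda)Q+\lambda\mu$ for every $0<\lambda<1$. Then either $\phi\equiv0$, or*

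$$\phi\text{ is positive and nondecreasing, and }\int_0^1\log\phi(\lambda)\,d\lambda>-\infty. \tag{3.7}$$

*Conversely, when $Q$ is a point mass, every continuous $\phi$ with $\sup\phi<1$ that satisfies* (3.7) *is the bias of some prior.*

**Proof.** By Remark 3 we may assume $\phi>0$ everywhere. Let $Q_j$ be the masses of $Q$, and put

$$u=\frac{\lambda}{1-\lambda},\qquad A(u)=\sum_jQ_j\log w_j(\lambda),\qquad B(u)=\log\phi(\lambda).$$

By (3.4), $h(u)=A(u)+uB(u)$ equals $\sup_v\{A(v)+uB(v)\}$. So $h$ is convex with subgradient $B$, and $B$ is nondecreasing. Since $h\le0$, we have $\int_0^1B(u)\,du=h(1)-h(0+)>-\infty$. This gives (3.7).

For the converse, define $B$ from $\phi$ in the same way, and set

$$h(u)=\log(1-\sup\phi)+\int_0^uB(v)\,dv,\qquad \log w=h(u)-uB(u).$$

Then $w$ is continuous, $0<w\le1-\sup\phi$, and (3.4) holds on $\Delta_1$ because $h$ is convex. Extend the map by $\phi=1$ on $\Delta_0$, and by $w=q$, $\phi=0$ on $\Delta_m$ for $m\ge2$. Then (3.4) holds throughout. Condition (3.5) holds on $\Delta_1$ by Remark 3, and for $m\ge2$ because $\log q$ is the gradient of the convex function

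$$G^*(x)=\sum_jx_j\log x_j-(1+|x|)\log(1+|x|). \tag{3.8}$$

Now apply Theorem 2(ii).

**Remark 4.** In the setting of Corollary 3, some prior has bias $\exp(-\lambda^{-1/2})$, but no prior has bias $\exp(-\lambda^{-1})$. Nor can the bias vanish for small $\lambda$ and be positive for larger $\lambda$.

**Example 1 (Pitman-Yor Process).** For $PY(a,b,\nu)$ with $0\le a<1$ and $b>-a$, Stirling's formula gives (3.1) with $G=G^*$ and $\gamma_k=\prod_{i\le k}(b+ia)/i$. So $c=a$, and (3.2) gives $w=q$ and $\phi=a\lambda$. This recovers (1.2).

**Example 2 (Dirichlet Process with a Gamma Hyperprior).** Let $P\mid\theta\sim DP(\theta\nu)$, where $\theta$ has a gamma distribution with rate $\beta$. Laplace's method with $\theta=ku$ gives (3.1) with $\gamma_k=1$ and

$$G(x)=1+\sum_jx_j\log x_j+\max_{u>0}\big\{(1+u)\log u-(1+|x|+u)\log(1+|x|+u)-\beta u\big\}.$$

The maximizer is $u=s/\lambda$, where $s$ is the unique positive root of $\lambda/s-\log(1+1/s)=\beta$. By (3.2) and Remark 1, the posterior concentrates at $(P_0+s\nu)/(1+s)$ for every $q\in\Delta_m$; compare Linero (2026). Here the bias is not linear in $\lambda$, and the atoms are underestimated. The next section shows that the first feature cannot occur when the atoms are estimated correctly.

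## 4. Universality of the Pitman-Yor Limit

We now allow $P_0$ to have infinitely many atoms. We say that the prior *recovers the discrete part* of $P_0$ if

$$\sum_j\big|\mathbb P(X_{n+1}=z_j\mid X_1,\ldots,X_n)-q_j\big|\to0,\quad P_0^\infty\text{-a.s.} \tag{4.1}$$

This is equivalent to condition (4.5) of Jang, Lee and Lee (2010).

**Theorem 4.** *Suppose that, for every $P_0$ of form* (1.1) *with $\lambda>0$, the prior recovers the discrete part and the probability of a new species converges a.s. Then there are numbers*

$$1\ge a_0\ge a_1\ge\cdots\ge0,\qquad a_\infty=\lim_{m\to\infty}a_m,$$

*such that, at every such $P_0$ with $m\in\{0,1,\ldots,\infty\}$ atoms, the predictive distribution converges weakly, a.s., to*

$$P_0-a_m\lambda(\mu-\nu). \tag{4.2}$$

*Conversely, for every such sequence there is a species sampling prior whose posterior concentrates at* (4.2) *whenever $\lambda>0$ and $m<\infty$.*

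**Remark 5.** The dependence on $m$ can occur under the full hypotheses of the theorem. Take $P=\nu$ with probability $1/2$, and $P\sim PY(a,b,\nu)$ otherwise. The first component dominates as long as there are no ties, and it is eliminated by the first tie. So $a_0=1$ and $a_m=a$ for $m\ge1$.

**Remark 6.** Under the hypotheses of Theorem 4, consistency of the predictive distribution at a single diffuse $\mu\ne\nu$ gives $a_0=0$. It therefore implies consistency of the predictive distribution at every non-discrete $P_0$.

**Proof of Theorem 4.** Let $\ell^1_+$ be the complete metric space of nonnegative summable sequences. Parametrize the masses of $P_0$ by $x=q/\lambda\in\ell^1_+$, so that $\lambda=1/(1+|x|)$. Let $\phi(x)$ be the limiting probability of a new species, which is nonrandom by the Hewitt-Savage law, and put $a(x)=(1+|x|)\phi(x)$.

The observations from $\mu$ have equal predictive probabilities. So (4.1) shows that $0\le a(x)\le1$ and that the predictive limit is $P_0-a(x)\lambda(\mu-\nu)$. We must identify $a(x)$.

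*Step 1: finitely many atoms.* Theorem 1 applies on each $\Delta_m$ with $w=q$. It gives $\nabla G=\nabla G^*$ almost everywhere, so $G-G^*$ is constant. By (3.2), $\phi=a_m\lambda$ on $\Delta_m$ for some constant $a_m$. Letting $q'\to(q,0)$ in (3.4) gives $a_{m+1}\le a_m$.

Conversely, take a nonincreasing sequence in $[0,1]$. The map $w=q$, $\phi=a_m\lambda$ satisfies (3.4) by Gibbs' inequality, and (3.5) by the convexity of $G^*$. Theorem 2(ii) proves the last assertion of the theorem.

*Step 2: changing finitely many masses.* Let $x$ have infinite support. After relabelling, all $x_j>0$. Fix $m$ and let $\tau=\sum_{j>m}x_j$. For $y\in(0,\infty)^m$ and $s>0$, write $a(y,s)$ and $\phi(y,s)$ for the values of $a$ and $\phi$ at

$$(y_1,\ldots,y_m,x_{m+1},x_{m+2},\ldots)/s. \tag{4.3}$$

The continuous part at (4.3) has mass $\lambda(y,s)=s/(s+\tau+|y|)$. We claim that, for all $y,y'$ and $s_0>0$,

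$$\limsup\,\{a(y',s)-a(y,s')\}\le0\quad\text{as }s,s'\to s_0\text{ with }s<s'. \tag{4.4}$$

Let $N_0,N_1,\ldots$ be independent unit-rate Poisson processes. At time $t$, form a sample with $N_j(y_jt)$ copies of $z_j$ for $j\le m$, with $N_j(x_jt)$ copies of $z_j$ for $j>m$, and with $N_0(st)$ draws from $\mu$. In order of arrival, these observations are i.i.d. with parameter (4.3). Let $p_t(y,s)$ be the EPPF of this sample.

By (4.1) and Lemma 2, the posterior of $P\{z_j\}$ concentrates a.s. at $y_j/(s+\tau+|y|)$ for $j\le m$. The logarithm of this limit is $\partial H/\partial y_j$, where

$$H(y,s)=\sum_{j\le m}y_j\log y_j-(s+\tau+|y|)\log(s+\tau+|y|).$$

The samples for $(y,s)$ and $(y',s)$ differ only in their first $m$ counts. Restricting the expectation in (2.2) to a small neighborhood of the posterior limit gives, a.s.,

$$\liminf_{t\to\infty}\frac1t\log\frac{p_t(y',s)}{p_t(y,s)}\ge(y'-y)\cdot\nabla_yH(y,s).$$

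Add these inequalities along finer and finer subdivisions of the segment from $y$ to $y'$, and then interchange $y$ and $y'$. The result is

$$\frac1t\log\frac{p_t(y',s)}{p_t(y,s)}\to H(y',s)-H(y,s)\quad\text{a.s.} \tag{4.5}$$

For $s<s'$, put $k=N_0(st)$, $l=N_0(s't)-k$, and $\rho_t(y)=\{p_t(y,s')/p_t(y,s)\}^{1/l}$. Then $l/k\to\epsilon=(s'-s)/s$. By (4.5) at $s$ and at $s'$,

$$\frac{\rho_t(y')}{\rho_t(y)}\to\kappa=\exp\Big\{\frac1{s'-s}\int_s^{s'}\log\frac{\lambda(y',u)}{\lambda(y,u)}\,du\Big\}.$$

Lemma 1, with $\mathbf n$ the vector of all nonzero counts of the $z_j$, gives

$$\phi(y',s)-2\sqrt\epsilon\le\liminf_t\rho_t(y')\le\kappa\limsup_t\rho_t(y)\le\kappa\{\phi(y,s')+\epsilon\}.$$

As $s,s'\to s_0$, we have $\epsilon\to0$ and $\kappa\to\lambda(y',s_0)/\lambda(y,s_0)$. This proves (4.4).

*Step 3: a category argument.* At a fixed sample size, the expected probability of a new species is continuous on $\ell^1_+$. Hence $a$ is a pointwise limit of continuous functions, and by Baire's theorem it has a point of continuity $x^*$. For each $m$, the finitely supported sequences with at least $m$ nonzero terms are dense in $\ell_+^1$. Therefore $a(x^*)=a_\infty$.

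For the same reason, $f(s)=a(x/s)$ has a dense set of continuity points in $(0,\infty)$. Let $s_0$ be one of them and take $y=(x_1,\ldots,x_m)$, so that $a(y,s)=f(s)$. With $s=s_0$ and $s'\downarrow s_0$, (4.4) gives $a(y',s_0)\le f(s_0)$. With $y$ and $y'$ interchanged, $s\uparrow s_0$ and $s'=s_0$, it gives the reverse inequality.

Thus $a=f(s_0)$ at every point $(y',x_{m+1},\ldots)/s_0$, for all $m$ and $y'$. These points are dense in $\ell^1_+$, so $f(s_0)=a(x^*)=a_\infty$.

We have shown that $f=a_\infty$ on a dense set. Finally, (4.4) with $y'=y$ gives

$$a_\infty\le\limsup_{s\uparrow1}f(s)\le f(1)\le\liminf_{s'\downarrow1}f(s')\le a_\infty.$$

Hence $a(x)=a_\infty$.

## 5. Conclusion

The errors that a species sampling prior makes at different true distributions are tied together. With finitely many atoms and a nonzero continuous part, positive limiting masses for the atoms determine the bias almost everywhere, up to one constant for each number of atoms. Up to null sets, (3.4) and (3.5) are the only constraints on an admissible map. When the predictive distributions always converge and recover the discrete part, only the Pitman-Yor form of the limit remains, even with infinitely many atoms.

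The classification in Theorem 2 does not cover purely discrete distributions, distributions with infinitely many atoms, or limits that give zero mass to a true atom. These cases remain open.

## Appendix

### A.1. Proofs of the lemmas

**Proof of Lemma 1.** Order the sample so that the singletons come last. Let $A_i$ be the event that the first $|\mathbf n|+i$ observations have the prescribed partition of shape $(\mathbf n;i)$, and let $R_i$ be the mass they leave unobserved. On $A_i$, the conditional probability of $A_{i+1}$ given $P$ and these observations is $R_i$.

Put $\delta=\sqrt{l/k}$, and call an atom of $P$ heavy if its mass exceeds $\delta/l$. Let $T$ be the total mass of the heavy atoms not among the first $|\mathbf n|+k$ observations. By Markov's inequality,

$$\mathbb E(T\mid A_k)\le\mathbb P(V_{k+1}>\delta/l\mid A_{k+1})\le\frac{l}{k\delta}=\delta.$$

Let $R'=(R_k-T-\delta)_+$. A new observation that is not heavy reduces the unobserved mass by at most $\delta/l$. So, given $P$ and the past, the next $l$ observations are new, distinct and not heavy with probability at least $(R')^l$. It follows that $\mathbb E\{(R')^l\mid A_k\}\le\rho^l$.

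Since $(u-1)_+\le u^l/l$ for $u\ge0$, we get $\mathbb E\{(R'-\rho)_+\mid A_k\}\le\rho/l\le1/l$. The first inequality now follows from $R_k\le R'+T+\delta$.

For the second, note that $R_i>0$ a.s. on $A_{i+1}$. Successive conditioning gives

$$\mathbb E\{I(A_{k+l})/(R_k\cdots R_{k+l-1})\}\le\mathbb P(A_k).$$

As $R_i\le R_k$ for $i\ge k$, this implies $\mathbb E(R_k^{-l}\mid A_{k+l})\le\rho^{-l}$. By Jensen's inequality,

$$\rho\le\mathbb E(R_k\mid A_{k+l})=\mathbb E(R_{k+l}+V_{k+1}+\cdots+V_{k+l}\mid A_{k+l})\le\mathbb E(R\mid\mathbf n;k+l)+l/k.$$

**Proof of Lemma 2.** Once $z$ has been observed, let $m_n>0$ and $v_n$ be the posterior mean and variance of $P\{z\}$. If $X_{n+1}=z$, then $m_{n+1}-m_n=v_n/m_n\ge v_n$. This event has conditional probability $P_0\{z\}>0$ at every step. By the conditional Borel-Cantelli lemma, a.s. on the event that $v_n>\epsilon$ infinitely often, we also have $m_{n+1}-m_n>\epsilon$ infinitely often. This is incompatible with the convergence of $m_n$.

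**Proof of Lemma 3.** Fix a sample path on which the strong law, the assumed limits and the conclusion of Lemma 2 all hold. Let $\mathbf n^x(k)$ be the counts of the atoms when the $k$th observation from $\mu$ arrives. These counts are positive for large $k$, and the first few terms may be chosen arbitrarily. Let $\gamma_k^x$ be the product of the probabilities of a new species just before the first $k$ arrivals from $\mu$. Then (iii) is immediate.

The EPPF is the product of the predictive probabilities along the path. The arrivals from $\mu$ contribute $\gamma^x_k$. The first appearances of the atoms contribute a constant. The repetitions of $z_j$ contribute $n_j^x(k)-1$ factors, which converge to $w_j>0$. This proves (i).

For (ii), restrict the expectation in (2.2) to the event $\max_j|\log(W_j/w_j)|<\epsilon$, whose posterior probability tends to one. Then let $\epsilon\downarrow0$.

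### A.2. Proof of Theorem 2(ii)

By Remark 3, there is $m^*\in\{0,1,\ldots,\infty\}$ such that $\phi>0$ on $D_m$ for $m<m^*$, and $\phi=0$ on $D_m$ for $m\ge m^*$.

*Step 1: the convex functions.* For each $m$ there is a symmetric convex function $G_m:(0,\infty)^m\to\mathbb R$ with subgradient $\log w(y)$ at every $y\in D_m$. For $m<m^*$, take

$$G_m(x)=\sup_{y\in D_m}\{x\cdot\log w(y)+\log\phi(y)\}$$

and use (3.4). For $m\ge m^*$, use (3.5) and the theorem that a cyclically monotone relation is contained in the subdifferential of a proper convex function (Rockafellar (1970, Thm. 24.8)). That function is finite on $D_m$, hence on its convex hull $(0,\infty)^m$. Averaging over permutations makes it symmetric and preserves the stated subgradients.

Put $r(y)=\exp\{G_m(y)-y\cdot\log w(y)\}$, which equals $\phi(y)$ when $m<m^*$. Define

$$\gamma_k^{(m)}=1\quad(m<m^*),\qquad \gamma_k^{(m)}=\prod_{i=1}^k\{\log(i+2)\}^{-(m+1)}\quad(m\ge m^*).$$

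For $x,y\in D_m$,

$$(y-x)\cdot\log w(x)\le G_m(y)-G_m(x)\le(y-x)\cdot\log w(y).$$

Since $D_m$ is dense, $G_m$ is differentiable at each continuity point of $w|_{D_m}$. Conversely, $w|_{D_m}$ is continuous wherever $G_m$ is differentiable, so its discontinuities form a null set. At the continuity points, (3.2) for $(G_m,\gamma^{(m)})$ returns the given $(w,\phi)$.

By Theorem 1, it is now enough to construct a prior that satisfies (3.1) with $(G_m,\gamma^{(m)})$, and also (3.3), for every $m$.

*Step 2: the components.* A *component of level* $M$ is specified by $v\in(0,1)^M$ with $|v|<1$, and a number $r>0$. Put $t=r/(1-|v|)$, and require $t<1$ if $M<m^*$. The component has $M$ *head* atoms of masses $v_1,\ldots,v_M$, and $N\ge1$ *tail* atoms of mass $(1-|v|)/N$ each. The probabilities of $N$ are proportional to

$$e^{-tN}(tN)^N/N!\quad(M<m^*),\qquad (et)^N\gamma_N^{(M)}\quad(M\ge m^*).$$

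Since $N$ is unbounded, the EPPF of the component is positive. The probability that $k$ draws fall on distinct tail atoms is

$$u_k=(1-|v|)^k\,\mathbb E\frac{N(N-1)\cdots(N-k+1)}{N^k}=r^k\gamma_k^{(M)}e^{o(k)}. \tag{A.1}$$

To check the last equality, write $N=k+i$ in the unnormalized sum for the expectation. For $M<m^*$, the sum is

$$t^k\sum_{i\ge0}e^{-t(k+i)}\frac{\{t(k+i)\}^i}{i!}=\frac{t^k}{1-t},$$

a classical consequence of Lagrange inversion. For $M\ge m^*$, the term $i=0$ is $(et)^k\gamma_k^{(M)}k!/k^k=t^k\gamma_k^{(M)}e^{o(k)}$. The $i$th term is at most $\binom{k+i}{i}\delta_k^i$ times this, where $\delta_k=et\gamma^{(M)}_{k+1}/\gamma^{(M)}_k\to0$. For large $k$ these factors sum to $(1-\delta_k)^{-k-1}=e^{o(k)}$.

Now let $\mathbf n\in\mathbb N^m$, with $\mathbf n/k$ in a compact subset of $(0,\infty)^m$. A partition of shape $(\mathbf n;k)$ requires $N\ge k-M$. So the probability that it occurs with one of the $m$ large blocks on a tail atom is at most

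$$m(k-M)^{1-\min_jn_j}\le k^{-\eta k} \tag{A.2}$$

for large $k$, where $\eta>0$ depends only on the compact set. When $m=0$ this event is empty. The bound is uniform over components of level $M$, and it is $o(\gamma_k^{(m')}e^{-Ck})$ for all $m'$ and $C$. If $M<m$, it bounds the whole EPPF of the component.

Suppose $M\ge m$, and let $L=\max_\sigma\prod_jv_{\sigma(j)}^{n_j}$, where $\sigma$ runs over injections of $\{1,\ldots,m\}$ into $\{1,\ldots,M\}$. The remaining allocations put all large blocks, and at most $M$ singletons, on head atoms. Their total probability lies between $Lu_k$ and $M!\,(k+1)^MLu_{k-M}$. By (A.1) and (A.2), the EPPF of the component is therefore

$$\gamma_k^{(M)}\exp\{kA(\mathbf n/k)+o(k)\},\qquad A(x)=\max_\sigma\sum_{j\le m}x_j\log v_{\sigma(j)}+\log r, \tag{A.3}$$

locally uniformly in $\mathbf n/k$.

*Step 3: the mixture.* At level $M$, use the components

$$(v,r)=(1-1/i)\,(w(y),r(y)),\qquad i=2,3,\ldots,$$

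with $y$ in a countable dense subset of $D_M$. Admissibility gives $|v|<1$, and also $t<1$ when $M<m^*$. If $m=M$, or if $m<M<m^*$, then

$$A\le G_m+\log(1-1/i)\quad\text{on }(0,\infty)^m. \tag{A.4}$$

For $m=M$, this follows from the subgradient inequality and symmetry. For $m<M<m^*$, it follows on $D_m$ from (3.4) applied to the permutations of $y$, and then everywhere by continuity. Moreover, the supremum of $A$ over the components of level $m$ is $G_m$, because subgradients are locally bounded.

Index the components of all levels by $\alpha=1,2,\ldots$, and let $p_\alpha$ be their EPPFs. We choose weights $\pi_\alpha>0$ one level at a time. Let $p^{(M)}$ be the sum of $\pi_\alpha p_\alpha$ over level $M$, and put

$$g_m(\mathbf n;k)=\gamma_k^{(m)}\exp\{kG_m(\mathbf n/k)\},\qquad \mathbf n\in\mathbb N^m.$$

Suppose the weights below level $M$ have been chosen so that, for each $m<M$,

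$$p^{(m)}(\mathbf n;k)=g_m(\mathbf n;k)\,e^{o(k)}\quad\text{locally uniformly in }\mathbf n/k\in(0,\infty)^m. \tag{A.5}$$

For a component $\alpha$ of level $M$, consider the ratio $p_\alpha/g_M$ for $\mathbf n\in\mathbb N^M$, and the ratios $p_\alpha/p^{(m)}$ for $\mathbf n\in\mathbb N^m$, $m<M$. Each tends to zero as $k\to\infty$, locally uniformly in $\mathbf n/k$. This follows from (A.3)–(A.5) in the cases covered by (A.4). In the remaining case, $m<M$ and $M\ge m^*$, it holds because $\gamma_k^{(M)}/\gamma_k^{(m)}$ decays faster than any exponential.

These finitely many ratios thus have a common bound $B_\alpha\ge1$ over all $(\mathbf n,k)$ with $1/\alpha\le n_j/k\le\alpha$ for every $j$. Set $\pi_\alpha=2^{-\alpha}/B_\alpha$. Any compact set meets these constraints for all but finitely many $\alpha$. Dominated convergence therefore gives $p^{(M)}=o(g_M)$, locally uniformly. Bounding $p^{(M)}$ below by single terms and using (A.3) gives the matching exponential lower bound. So (A.5) holds at level $M$, and the induction continues.

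Normalize the weights and take the resulting mixture as the prior. It is a species sampling prior with $p>0$. Fix $m$ and let $\mathbf n/k\to x\in(0,\infty)^m$. Dominated convergence gives $\sum_{M>m}p^{(M)}=o(p^{(m)})$, and (A.2) gives $\sum_{M<m}p^{(M)}=o(p^{(m)})$. Together with (A.5), this proves (3.1).

The same bounds show that, with posterior probability tending to one, the component has level $m$ and the $m$ large blocks occupy its $m$ head atoms. On that event $N\ge k$ and every $V_i\le1/k$, so $\sum_iV_i^2\le1/k$. Since $\sum_iV_i^2\le1$ always, (3.3) follows. This completes the proof.
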